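\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{{\bf b}}
\newcommand{\bg}{{\bf g}}

\begin{document}

\title{Subtensors of real Gaussian $N\times N\times 2$ tensors\\ conditioned to have rank $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real Gaussian $N\times N\times2$ tensor has real rank $N$, up to a null set, exactly when all generalized eigenvalues of its two slices are real. We condition on this event and delete $m$ prescribed rows and columns from both slices. We prove that, for fixed $m$ and $N\to\infty$, the proportion of real eigenvalues of the subtensor converges in probability to $4\Gamma((m+1)/2)^2/\Gamma(m/2)^2-2m+1$. This is $4/\pi-1$ for $m=1$ and $\pi-3$ for $m=2$. We also prove that, with probability tending to one, every term in the rank decomposition of the conditioned tensor has norm $\exp(\sqrt{2N/\pi}+O(N^{1/3}))$, and its distance to the tensors of higher rank is $\exp(-\sqrt{2N/\pi}+O(N^{1/3}))$.
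\end{abstract}

\noindent Keywords: {\it tensors, typical rank, real eigenvalues, random matrices}

\smallskip
\noindent AMS classification codes: 15A69, 15B52, 60B20

\section{Introduction}

A real $N\times N\times2$ tensor $\cal T$ is a pair of $N\times N$ matrices $T_1,T_2$, called its slices. Its rank is the least number of terms needed to write
\begin{equation}\label{CP}
{\cal T}=\sum_i{\bf u}_i\otimes{\bf v}_i\otimes{\bf w}_i\qquad({\bf u}_i,{\bf v}_i\in\R^N,\ {\bf w}_i\in\R^2).
\end{equation}
Outside a null set, the rank is $N$ if all roots of $\det(T_1-\lambda T_2)$ are real, and $N+1$ otherwise \cite{tB,tBK}. For independent standard Gaussian entries only about $\sqrt{\pi N/2}$ roots are real on average \cite{EKS}, so rank $N$ is rare. Building on Forrester and Mays \cite{FM}, Bergqvist and Forrester \cite{BF} evaluated its probability exactly and showed that it decays like $(e/4)^{N^2/4}$, up to a power of $N$. Later work treats other large deviations of the number of real eigenvalues \cite{ABL,F25}, and the spectrum of a single Gaussian matrix under such a deviation \cite{GPTW}. The Gaussian law conditioned on rank $N$ is also an instance of the model in which Beltr\'an, Breiding and Vannieuwenhoven \cite{BBV} study the mean condition number of (\ref{CP}).

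We ask how much of this rare property is inherited by a subtensor. Given that all eigenvalues are real, how many are real after a row and a column are deleted? For a symmetric definite pair the answer would be all of them. If the subtensor resembled an unconditioned one, it would be a vanishing proportion. We show that the proportion tends to $4/\pi-1$, and we find the limit for any fixed number of deleted rows and columns. The eigenvalues of $\cal T$ do not determine those of a subtensor, so this is not a consequence of the known eigenvalue laws, and we have not found the question in the literature. Along the way we determine the exponential order of the smallest singular values of the slices, of the terms in (\ref{CP}), and of the distance to the tensors of higher rank.

\section{Real eigenvalues of subtensors}

From now on $\cal T$ is a standard Gaussian $N\times N\times2$ tensor conditioned to have rank $N$. Put
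$$T(\theta)=T_2\cos\theta-T_1\sin\theta .$$
We refer to the zeros of $\det T(\theta)$ modulo $\pi$ as the eigenvalues; thus $\lambda=\cot\theta$. The law of $T(\cdot)$ is invariant under real shifts of $\theta$ and under orthogonal multiplication on either side. The rank depends only on the row space of $(T_1,T_2)$. Hence the conditioning does not change the Wishart law of $W=T_1T_1^T+T_2T_2^T$, nor the law of $\|{\cal T}\|$.

All norms are Euclidean (Frobenius). We write $\gamma$ for the standard normal density and $\chi_m$ for the length of a standard Gaussian vector in $\R^m$, and set
$$\mu_m=\E\chi_m=\sqrt2\,\frac{\Gamma((m+1)/2)}{\Gamma(m/2)},\qquad\mu_0=0,\qquad\text{so that }\mu_m\mu_{m+1}=m .$$

Our starting point is the generalized Schur decomposition, a standard tool for these ensembles (compare \cite{FM,F14}).

\begin{theorem}\label{schur}
The unordered eigenvalues $\theta_k\in(-\pi/2,\pi/2]$ have density proportional to $\prod_{j<k}|\sin(\theta_j-\theta_k)|$. Order them by any measurable rule depending only on their values. Then there are random orthogonal $Q,Z$ such that $S(\theta)=Q^TT(\theta)Z$ is upper triangular, with diagonal entries
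$$d_k(\theta)=r_k\sin(\theta_k-\theta),\qquad r_k\sim\chi_{N+1}.$$
The entries above the diagonal in both slices of $S$ are standard Gaussian. These entries and the $r_k$ are independent of each other and of the eigenvalues.
\end{theorem}

To recall the reason, vary $Q$ and $Z$ and order the positions below the diagonal by their distance from it. The Jacobian matrix is then block triangular, and the $2\times2$ block for the pair $j,k$ has determinant $\pm r_jr_k\sin(\theta_j-\theta_k)$. Polar coordinates on the diagonal give the stated densities. For a given ordering the decomposition is unique up to signs, which we choose at random.

Our main result is the following.

\begin{theorem}\label{main}
Fix $m\ge1$. Let $R_{N,m}$ be the number of real eigenvalues of the leading $(N-m)\times(N-m)\times2$ subtensor of $\cal T$. As $N\to\infty$, in $L^1$ and in probability,
\begin{equation}\label{cm}
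\frac{R_{N,m}}N\to c_m:=\mu_m(2\mu_m-\mu_{m-1}-\mu_{m+1})=\frac{4\,\Gamma((m+1)/2)^2}{\Gamma(m/2)^2}-2m+1 .
\end{equation}
\end{theorem}

We prove a lower bound for the mean in Section \ref{lower} and a matching upper bound in probability in Section \ref{upper}. The rest of this section prepares for both. Constants may depend on $m$. An event has \emph{overwhelming probability} if it fails with probability $O(N^{-C})$ for every $C$.

Call the diagonal of $S$ \emph{regular} if
\begin{itemize}
\item $|r_k-\sqrt N|\le\log N$ for all $k$;
\item all $|\theta_k|$, and all $|\sin(\theta_j-\theta_k)|$ with $j\ne k$, are at least $e^{-\log^2N}$;
\item the number of eigenvalues in each interval $I$ is within $3\log^2N$ of $N|I|/\pi$.
\end{itemize}
The diagonal is regular with overwhelming probability. The first condition follows from Gaussian concentration. For the second, take the eigenvalues in random order. By Bernstein's inequality for trigonometric polynomials, the density of one of them given the others is at most $N$. This also shows that all gaps exceed $N^{-4}$ with probability $1-O(1/N)$.

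For the third condition, the points $e^{2i\theta_k}$ form a circular orthogonal ensemble. Alternate points in the union of two independent copies form a circular unitary ensemble \cite{Gu}. The number of points of the latter in an arc is a sum of independent Bernoulli variables with total variance $O(\log N)$ \cite{MM}. Thus $\E\exp(\pm(\#\{\theta_k\in I\}-N|I|/\pi))\le N^C$. Now apply Markov's inequality to the intervals with endpoints in $\pi\mathbb Z/N$. For a regular diagonal, the points
$$x_k=\sqrt N\,\theta_k$$
therefore have density $\sqrt N/\pi$, with discrepancy $O(\log^2N)$.

Let $U,V$ be standard Gaussian $N\times m$ matrices, independent of each other and of $\cal T$, and put
$$Y(\theta)=U^TT(\theta)^{-1},\qquad f(\theta)=\det(Y(\theta)V),\qquad\Delta(\theta)=\det(I+Y(\theta)Y(\theta)^*).$$
By Jacobi's complementary minor identity and orthogonal invariance, the eigenvalues of the subtensor have the same law as the zeros of
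\begin{equation}\label{q}
q(\theta)=f(\theta)\det T(\theta).
\end{equation}

Two facts about Gaussian polynomials will be needed. First, if $p\ge0$ is a nonzero polynomial of degree at most $l$ in any number of Gaussian variables, the Carbery--Wright inequality \cite{CW} and Markov's inequality give
\begin{equation}\label{CW}
\Pr(|\log(p/\E p)|>t)\le C_le^{-t/l}.
\end{equation}
Second, if a complex matrix $G$ with $m$ rows has independent centred columns $\bg$ with $\E\bg\bg^*=I$, the Cauchy--Binet formula gives
\begin{equation}\label{Phi}
\E\det(I+GMG^*)=\Phi(M):=\sum_{j=0}^m\frac{m!}{(m-j)!}\operatorname{tr}\wedge^jM .
\end{equation}
Likewise $\E(|f|^2\mid{\cal T})=m!^2\operatorname{tr}\wedge^m(T^*T)^{-1}$.

Let $s_1\le s_2\le\cdots$ be the singular values of $T(\theta)$. They are at most $2\|{\cal T}\|$ when $|\operatorname{Im}\theta|\le1$. For each such $\theta$, it follows that
\begin{equation}\label{three}
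\log|f(\theta)|,\qquad\tfrac12\log\Delta(\theta),\qquad-\log(s_1\cdots s_m)
\end{equation}
differ from each other by $O(\log^2N)$, both in $L^1$ and with overwhelming probability.

Finally, $Z^TU$ is standard Gaussian and independent of $S$. Let $H_k(\theta)$ be the leading $(m+k)\times k$ block of $\binom{U^TZ}{S(\theta)}$, and write
$$H_k=\begin{pmatrix}H_{k-1}&\bb_k\\0&d_k\end{pmatrix},\qquad K_0=I_m,\qquad K_k=(K_{k-1},\,-K_{k-1}\bb_k/d_k).$$
The rows of $K_k$ span the left kernel of $H_k$, and $K_N=(I,-YQ)$. Let $\hat K=(KK^*)^{-1/2}K$, which has orthonormal rows. Then
\begin{equation}\label{prod}
\Delta=\prod_{k=1}^N\Big(1+\frac{\|\hat K_{k-1}\bb_k\|^2}{|d_k|^2}\Big).
\end{equation}
For $m=1$, products of this kind were used for random triangular matrices by Viswanath and Trefethen \cite{VT}, and for eigenvector overlaps by Bourgade and Dubach \cite{BD} and Dubach \cite{Du}.

\section{Singular values and the size of the rank-one terms}

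\begin{theorem}\label{size}
(a) Fix $m\ge1$ and $\theta\in\R$. With overwhelming probability, the $m$th smallest singular value of $T(\theta)$ satisfies
$$\log s_m=-(\mu_m-\mu_{m-1})\sqrt N+O(N^{1/3}).$$
(b) Let $\delta$ be the distance from $\cal T$ to the tensors of rank greater than $N$. With probability tending to one, simultaneously for all $N$ terms of (\ref{CP}),
$$\log\|{\bf u}_i\otimes{\bf v}_i\otimes{\bf w}_i\|=\sqrt{2N/\pi}+O(N^{1/3}),\qquad\log\delta=-\sqrt{2N/\pi}+O(N^{1/3}).$$
\end{theorem}

\begin{proof}
(a) We may take $\theta=0$ and condition on a regular diagonal. The numerators in (\ref{prod}) are then independent $\chi_m^2$ variables. With overwhelming probability they are all at most $\log^2N$, and we truncate them there.

The indices with $|x_k|<N^{-1/4}$ or $|x_k|>N^{1/4}$ contribute $O(N^{1/4}\log^2N)$ to $\log\Delta$. Replacing $d_k$ by $x_k$ in the other terms costs no more than this. These terms are then bounded by $\log(1+x_k^{-2}\log^2N)$, and the squares of the bounds sum to $O(\sqrt N\log N)$. Hoeffding's inequality, the discrepancy bound and the integral
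\begin{equation}\label{int}
\int_{-\infty}^\infty\log(1+a^2/x^2)\,dx=2\pi a\qquad(a\ge0)
\end{equation}
give $\frac12\log\Delta(0)=\mu_m\sqrt N+O(N^{1/3})$ with overwhelming probability. Now use (\ref{three}) for $m$ and $m-1$.

(b) Put the eigenvalue belonging to the chosen term first. In the triangular coordinates, with ${\bf w}_j=(\cos\theta_j,\sin\theta_j)$, (\ref{CP}) reads $S(\theta)=\sum_j{\bf u}_j{\bf v}_j^T\sin(\theta_j-\theta)$. Here the ${\bf u}_j$ and the ${\bf v}_j$ are bases, and ${\bf u}_1$ may be taken to be the first coordinate vector. Let $y$ be the left null vector of $S(\theta_1)$ with first entry $1$. It is orthogonal to ${\bf u}_j$ for $j>1$, so the first term has squared norm $y^TQ^TWQy$. With probability tending to one, the spectrum of $W$ lies in $[N/10,6N]$.

As in (\ref{prod}), $\|y\|^2=\prod_{k\ge2}(1+g_k^2/d_k(\theta_1)^2)$ with independent standard Gaussians $g_k$. The proof of (a), centred at $\theta_1$, gives $\log\|y\|=\mu_1\sqrt N+O(N^{1/3})$ with overwhelming probability. A union bound over the terms proves the first assertion.

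Next take a grid of mesh $N^{-5}$. With probability tending to one it separates the eigenvalues, and (a) holds for $s_1$ at every grid point. A perturbation smaller than all these values of $s_1$ preserves the signs of $\det T$ on the grid. It therefore leaves $N$ distinct real eigenvalues, which proves the lower bound on $\delta$.

For the upper bound, the trailing $(N-1)\times(N-1)$ block of $S(\theta_1)$ has a singular value at most $\|{\cal T}\|/(\|y\|-1)$. A perturbation of this size makes that block singular. After orthogonal changes of basis the pencil is then block triangular, with a leading triangular $2\times2$ block whose diagonal entries both vanish at $\theta_1$. An arbitrarily small further perturbation gives a determinant which is not identically zero and has a nonreal zero. The rank then exceeds $N$.
\end{proof}

\section{Lower bound for the number of real eigenvalues}\label{lower}

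Following Edelman and Kostlan \cite{EK}, we express the mean number of real zeros as a length. Let $P(\theta)$ be an analytic curve of real orthogonal projections of rank $m$, and let $V$ be a standard Gaussian matrix with $m$ columns. The expected number of $\theta\in[0,\pi)$ at which $P(\theta)V$ has rank less than $m$ is
\begin{equation}\label{length}
{\cal L}(P)=\frac{\mu_m}{\sqrt{2\pi}}\int_0^\pi\E_y\|P'y\|\,d\theta=\frac1{\sqrt{2\pi}}\int_0^\pi\E_{\bg}\|P'P\bg\|\,d\theta .
\end{equation}
Here $y$ is a uniform unit vector in the range of $P(\theta)$, and $\bg$ is standard Gaussian.

To see this, write $P=K^TK$ with $KK^T=I$ and $K'K^T=0$. Apply the Kac--Rice formula \cite[Chapter 6]{AW} to $\alpha^TK(\theta)V$, with $\alpha\in S^{m-1}$ taken up to sign. This field is standard Gaussian at each point and independent of its derivative there. The derivative has $m$ independent Gaussian rows, one with standard deviation $\|P'K^T\alpha\|$ and the others standard. The resulting constant is $\frac12|S^{m-1}|(2\pi)^{-m/2}\mu_1\cdots\mu_m=\mu_m/\sqrt{2\pi}$.

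Let $P_k(\theta)$ be the projection onto the left kernel of $H_k(\theta)$. Put $a_k=\|P_k'(0)y\|$, where $y$ is a uniform unit vector in the kernel at $\theta=0$; in particular $a_0=0$. The key point is that the law of $a_k$ obeys a scalar recursion for every $m$. In this section $d_k$ and $d_k'$ are evaluated at $0$.

\begin{lemma}\label{rec}
Given the diagonal of $S$, the variable $a_k$ has the law of
\begin{equation}\label{step}
\cos\phi\,\sqrt{a_{k-1}^2+(Ah\cos\phi+d_k'\sin\phi)^2/D^2},
\end{equation}
where $D^2=d_k^2+\chi_{m-1}^2$, $\phi=\arctan(g/D)$ and $a_{k-1}\le A\le a_{k-1}+1$. The standard Gaussians $g,h$, the variable $\chi_{m-1}$ and the pair $(a_{k-1},A)$ are independent.
\end{lemma}

\begin{proof}
Write $P=P_{k-1}$, $\bb=\bb_k$ and $d=d_k$. Let $y$ be a uniform unit vector in the old kernel, and put $a=\|P'y\|$. The linear map $y\mapsto(y,-y\cdot\bb/d)$ sends the old kernel onto the new one. After normalization, the image of $y$ is $\tilde y=(y\cos\phi,\sin\phi)$, where $\tan\phi=-y\cdot\bb/d$.

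Extend $\tilde y$ to a curve $(P(\theta)y\cos\phi,\beta(\theta))$ in the new kernel. Differentiating its orthogonality to the last column of $H_k$ gives
$$-d\beta'=(P'y\cdot\bb+y\cdot\bb')\cos\phi+d'\sin\phi=Ah\cos\phi+d'\sin\phi .$$
The first $m$ entries of $\bb'$ vanish, and the others are standard Gaussian and independent of $\bb$. So $a^2\le A^2\le a^2+1$, with $h$ standard Gaussian given $H_{k-1}$ and $y$. Since $P'y$ is orthogonal to the old kernel, $h$ is also independent of $P\bb$.

Inside the sum of the old kernel and the last axis, the new kernel has unit normal $(P\bb,d)/\varrho$, where $\varrho^2=d^2+\|P\bb\|^2$. Taking the component of the velocity orthogonal to the new kernel, we find
$$\|P_k'\tilde y\|^2=a^2\cos^2\phi+(Ah\cos\phi+d'\sin\phi)^2/\varrho^2 .$$
For $m=1$ this is the claim.

For $m>1$ we make $\tilde y$ uniform by weighting with the Jacobian of $y\mapsto\tilde y$, which is $\varrho\cos^m\phi/|d|$. Put $t=\tan\phi$, and let $s\sim\chi_{m-1}$ be the length of the part of $P\bb$ orthogonal to $y$. The weight depends only on $(t,s)$, which is independent of $(a,A,h)$. The weighted density of $(t,s)$ is proportional to
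$$\gamma(td)\,s^{m-2}e^{-s^2/2}\varrho\cos^m\phi .$$
Substitute $s=\zeta/\cos\phi$ and $D^2=d^2+\zeta^2$. Then $\varrho=D/\cos\phi$, and the density of $(t,\zeta)$ is proportional to $D\gamma(Dt)\,\zeta^{m-2}e^{-\zeta^2/2}$. Thus $\zeta\sim\chi_{m-1}$, and $g=Dt$ is an independent standard Gaussian.
\end{proof}

When $A=a_{k-1}$, the recursion has exact properties.

\begin{lemma}\label{exact}
Fix $D>0$ and let $g,h,\xi$ be independent standard Gaussians. Put $\phi=\arctan(g/D)$, $\omega=g/(D^2+g^2)$ and, for real $a,p$,
$$\Psi_p(a)=\cos\phi\,\sqrt{a^2+(ah\cos\phi+p\sin\phi)^2/D^2}.$$
Then
\begin{enumerate}
\item[(i)] $\E\Psi_p(a)=\E\sqrt{a^2+p^2\omega^2}$;
\item[(ii)] $\Psi_1(1/|\xi|)$ has the same law as $1/|\xi|$;
\item[(iii)] $\displaystyle\E\Big(\sqrt{\xi^{-2}+\omega^2}-\frac1{|\xi|}\Big)=\frac1{\sqrt{2\pi}}\,\E\log\frac{(D^2+h^2)^2}{D^2(D^2+h^2+g^2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
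We repeatedly use $\gamma(u)\gamma(u\tan\psi)=\gamma(0)\gamma(u/\cos\psi)$.

(i) With two further independent standard Gaussians $v,w$, consider
$$\E\big[D^{-1}\gamma(gv/D)\,|a(hv+Dw)+pgv/D|\big].$$
Fixing $g$ and replacing $v$ by $v\cos\phi$ turns this into
$$\gamma(0)\,\E\Big[\frac{\cos\phi}D\,|v(ah\cos\phi+p\sin\phi)+aDw|\Big]=\frac1\pi\E\Psi_p(a).$$
Fixing $v$ instead, and replacing $g$ by $gD/\sqrt{D^2+v^2}$, turns it into
$$\gamma(0)\,\E\Big|ah+\frac{pgv}{D^2+v^2}\Big|=\frac1\pi\E\sqrt{a^2+p^2\omega^2}.$$

(ii) By the symmetry of $h$ we may use $1/\xi$ in place of $1/|\xi|$. Put
$$v=h\cos\phi+\xi\sin\phi,\qquad w=\xi\cos\phi-h\sin\phi,\qquad\psi=\arctan(v/D).$$
Then $g,v,w$ are independent standard Gaussians. With $t=w+gv/D$ we have $\xi=t\cos\phi$ and $\Psi_1(1/\xi)=1/|\tilde\xi|$, where
$$\tilde\xi=t\cos\psi=w\cos\psi+g\sin\psi .$$
Given $v$, this is a standard Gaussian.

(iii) Both $1/|\xi|$ and $1/|\tilde\xi|$ have infinite mean. We evaluate the mean of their difference by truncation, in the spirit of Goldie \cite{Go}. By (i) and (ii), the left side of (iii) is the limit as $\epsilon\to0$ of
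$$\E\big[(|\tilde\xi|^{-1}-|\xi|^{-1}){\bf 1}_{|\xi|>\epsilon}\big]=\E\big[|\tilde\xi|^{-1}({\bf 1}_{|\xi|>\epsilon}-{\bf 1}_{|\tilde\xi|>\epsilon})\big].$$
Given $g$ and $v$, the variable $t$ has density $\gamma(t-gv/D)$, and only values of $|t|$ between $\epsilon/\cos\phi$ and $\epsilon/\cos\psi$ contribute. By dominated convergence the limit is
$$\E\Big[\frac{2\gamma(gv/D)}{\cos\psi}\log\frac{\cos\phi}{\cos\psi}\Big].$$
Replacing $g$ by $g\cos\psi$ gives the right side of (iii).
\end{proof}

\begin{proposition}\label{low}
For fixed $m\ge1$, $\liminf_{N\to\infty}\E R_{N,m}/N\ge c_m$.
\end{proposition}

\begin{proof}
We first bound $\E a_N$. Fix $L>1$, put the eigenvalues with $1/L\le|x_k|\le L$ first, and let $n$ be their number. Condition on a regular diagonal. For $k\le n$ we have $d_k=x_k+o(1)$ and $|d_k'|=\sqrt N(1+o(1))$, uniformly. The sign of $d_k'$ does not affect the law of (\ref{step}).

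The map $\Psi_1$ is the norm of an affine function of $a$, with Lipschitz constant $\Psi_0(1)$. This random constant is nondegenerate and has mean $1$ by Lemma \ref{exact}(i). By strict concavity and compactness, $\E\Psi_0(1)^{1/2}\le\kappa<1$ when $D^2=d^2+\chi_{m-1}^2$ and $1/(2L)\le|d|\le2L$. Let $\epsilon_k$ be the infimum, over all couplings, of $\E\big|a_k/\sqrt N-1/|\xi|\big|^{1/2}$. Then $\epsilon_0$ is finite, and Lemmas \ref{rec} and \ref{exact}(ii) give
$$\epsilon_k\le\kappa\epsilon_{k-1}+o(1)\qquad(k\le n).$$
Hence $a_k/\sqrt N$ converges in law to $1/|\xi|$, uniformly for $\log N\le k\le n$.

The mean of (\ref{step}) over $h$ is an even convex function of $A$, so it does not increase when $A$ is replaced by $a_{k-1}$. By Lemma \ref{exact}(i), for every $k\le N$,
$$\E a_k-\E a_{k-1}\ge\E\Big(\sqrt{a_{k-1}^2+d_k'^2\omega^2}-a_{k-1}\Big)\ge0 .$$
On $a\ge0$, the function $\sqrt{a^2+\omega^2}-a$ is $1$-Lipschitz and bounded by $|\omega|\le1/(2D)$. So for $1+\log N\le k\le n$, Lemma \ref{exact}(iii) shows that the increment is at least $\sqrt N(J(x_k)-o(1))$, where
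$$J(x)=\frac1{\sqrt{2\pi}}\,\E\log\frac{(x^2+\chi_m^2)^2}{(x^2+\chi_{m-1}^2)(x^2+\chi_{m+1}^2)}\ge0 .$$
Sum over $k$, let $N\to\infty$ and then $L\to\infty$, and use (\ref{int}). This gives
\begin{equation}\label{aN}
\liminf\frac{\E a_N}N\ge\frac1\pi\int_{-\infty}^\infty J(x)\,dx=\sqrt{\frac2\pi}\,(2\mu_m-\mu_{m-1}-\mu_{m+1}).
\end{equation}
Let $P(\theta)$ project onto the row space of $(I,-Y(\theta))$. By shift invariance, (\ref{length}) and (\ref{aN}), we have $\liminf\E{\cal L}(P)/N\ge c_m$. Also ${\cal L}(P)\le2N$, because the zeros counted in (\ref{length}) are zeros of a trigonometric polynomial of degree at most $N$.

It remains to replace $P$ by the projection $\Pi(\theta)$ onto the row space of $(0,Y(\theta))$, since ${\cal L}(\Pi)$ counts real zeros of $f$. We claim that, with probability tending to one, all $m$ singular values of $Y(\theta)$ are at least $N^3$ at every real $\theta$ which is not an eigenvalue of $\cal T$.

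Take a grid of mesh $N^{-11}$. By Theorem \ref{size}(a) with $m+1$ in place of $m$, we may assume that each grid point $\theta_0$ has an $(m+1)$-dimensional subspace, depending only on $\cal T$, on which $\|T(\theta_0)v\|\le N^{-11}\|v\|$. We may also assume $\|{\cal T}\|\le2N$. Then $\|T(\theta)v\|\le N^{-9}\|v\|$ on this subspace for $|\theta-\theta_0|\le N^{-11}$. The restriction of $U^T$ to the subspace is an $m\times(m+1)$ Gaussian matrix, whose smallest singular value is below $N^{-6}$ with probability $O(N^{-12})$. After a union bound over the grid, we obtain for every $\theta$ an $m$-dimensional subspace on which $\|U^Tv\|\ge N^3\|T(\theta)v\|$. This proves the claim.

On this event $\|P-\Pi\|=O(N^{-3})$ uniformly in $\theta$. The entries of $P$ and $\Pi$ are bounded rational functions of $\tan(\theta/2)$ of degree $O(N)$. Such a function extends analytically across the eigenvalues and has $O(N)$ intervals of monotonicity. Its total variation is therefore $O(N)$ times its supremum. Summing over entries gives $\int\|P'-\Pi'\|=O(1)$ and $\int\|\Pi'\|=O(N^3)$. The last expression in (\ref{length}) now shows that ${\cal L}(P)-{\cal L}(\Pi)=O(1)$. Hence $\E R_{N,m}\ge\E{\cal L}(P)-o(N)$.
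\end{proof}

\section{Upper bound for the number of real eigenvalues}\label{upper}

We now evaluate (\ref{prod}) at $\theta=i\eta/\sqrt N$, with $\eta>0$ fixed, in order to apply Jensen's formula. When $x_k$ is near $x$, the recursion for $K_k$ is close to
\begin{equation}\label{model}
K\mapsto\Big(K,\,-\frac{K\bg}{x-i\eta}\Big),\qquad\bg\ \text{real standard Gaussian}.
\end{equation}

Let $\tau_1,\dots,\tau_m\in[0,1]$ be the singular values of the symmetric matrix $\hat K\hat K^T$. By Takagi's factorization, the row space of $K$ has an orthonormal basis
\begin{equation}\label{tak}
\sqrt{(1+\tau_j)/2}\;{\bf p}_j+i\sqrt{(1-\tau_j)/2}\;{\bf q}_j\qquad(1\le j\le m),
\end{equation}
where the $2m$ vectors ${\bf p}_j,{\bf q}_j$ are real and orthonormal (append zero columns to $K$ if necessary). Thus (\ref{model}) defines a Markov chain on $\tau=(\tau_j)$. Moreover, $X=\|\hat K\bg\|^2$ satisfies
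\begin{equation}\label{lap}
\E(e^{-tX}\mid\tau)=\prod_{j=1}^m\big(1+2t+t^2(1-\tau_j^2)\big)^{-1/2}.
\end{equation}

\begin{lemma}\label{stat}
Let $\sigma_1,\dots,\sigma_m$ be the singular values of a real standard Gaussian $m\times m$ matrix, conditioned all to exceed $2\eta$. The law $\nu_\eta$ of the numbers $\tau_j=(1-4\eta^2/\sigma_j^2)^{1/2}$ is stationary for (\ref{model}), for every real $x$.
\end{lemma}

\begin{proof}
Consider the conjugacy class of real $2m\times2m$ matrices $A$ with $A^2=-\eta^2I$. Let the rows of $K$ span the left eigenspace of $A$ for $i\eta$. This identifies the class with the open part of the complex Grassmannian on which all $t_j:=1-\tau_j^2$ are positive. Under the unitarily invariant measure, $\hat K\hat K^T$ is an $m\times m$ corner of a circular orthogonal ensemble of size $2m$. The $t_j$ are then its transmission eigenvalues, with density proportional to $\prod_jt_j^{-1/2}\prod_{i<j}|t_i-t_j|$ \cite[Section II]{Be}.

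A matrix $B\in GL_{2m}(\R)$ acts on the Grassmannian with Jacobian $\beta^{2m}$, where $\beta=|\det B|/\det(\hat KBB^T\hat K^*)$. It multiplies
$$\prod_jt_j^{1/2}=\Big|\det\binom K{\overline K}\Big|\Big/\det(KK^*)$$
by $\beta$. The conjugation invariant measure on the class is therefore $\prod_jt_j^{-m}$ times the unitarily invariant one. From (\ref{tak}) we compute $\|A\|^2=\sum_j(4\eta^2/t_j-2\eta^2)$. Give $A$ the density proportional to $e^{-\|A\|^2/2}$ with respect to the invariant measure. Then the $\sigma_j=2\eta/\sqrt{t_j}$ have density proportional to
\begin{equation}\label{lag}
\prod_je^{-\sigma_j^2/2}\prod_{i<j}|\sigma_i^2-\sigma_j^2|
\end{equation}
on $(2\eta,\infty)^m$. That is, $\tau$ has law $\nu_\eta$.

Now conjugate each of
$$M=\begin{pmatrix}A&\bg\\0&x\end{pmatrix},\qquad M'=\begin{pmatrix}A&0\\\bg^T&x\end{pmatrix}$$
by an independent Haar orthogonal matrix. We claim that both results have density proportional to $e^{-\|\cdot\|^2/2}$ with respect to the invariant measure on their common conjugacy class. Indeed, Haar measure on $GL_{2m+1}(\R)$ is the image, under multiplication, of the product of the Haar measures on the orthogonal, block unipotent and block diagonal subgroups, in that order. This holds for either the upper or the lower unipotent subgroup \cite[Chapter VIII]{Kn}. The passage from the unipotent coordinate to $\bg$ has Jacobian $|\det(x-A)|=(x^2+\eta^2)^m$, a constant, and the claim follows.

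The left eigenspaces of $M$ and $M'$ for $i\eta$ are spanned by $(K,-K\bg/(x-i\eta))$ and $(K,0)$ respectively. Their invariants $\tau$ therefore have the same law.
\end{proof}

Let $X_\eta$ have the law of $X$ when $\tau\sim\nu_\eta$, let $X_0=\chi_m^2$, and put
$$F(\eta)=\E\sqrt{\eta^2+X_\eta}.$$

\begin{proposition}\label{pot}
For fixed $m\ge1$ and $\eta\ge0$, $N^{-1/2}\log|f(i\eta/\sqrt N)|\to F(\eta)-\eta$ in $L^1$.
\end{proposition}

\begin{proof}
Put $z=i\eta/\sqrt N$. By (\ref{three}) it suffices to consider $\frac12\log\Delta(z)$. By (\ref{prod}), its second moment is bounded by a power of $N$, so we may restrict to events of overwhelming probability. The case $\eta=0$ was then settled in the proof of Theorem \ref{size}.

Let $\eta>0$. Put the eigenvalues with $|x_k|\le L$ first, in increasing order, and condition on a regular diagonal. The other eigenvalues contribute $O(\sum_{|x_k|>L}x_k^{-2})=O(\sqrt N/L)$ to $\E\log\Delta$. Divide the first ones into blocks of a fixed length $n\ge m$, ignoring one incomplete block. The block with indices $k+1,\dots,k+n$ contributes
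\begin{equation}\label{block}
\log\det\big(I+G(B^*B)^{-1}G^*\big),\qquad G=\hat K_kC .
\end{equation}
Here $B$ is the corresponding diagonal block of $S(z)$, and $C$ is the part of $H_{k+n}(z)$ above it.

Put $x=x_{k+1}$. Replace the diagonal entries of $B$ by $x-i\eta$, and replace its other entries and those of $C$ by their values at $\theta=0$. Since $\hat K_k$ has orthonormal rows, this changes the fixed-size matrices $B$ and $G$ by $o(1)$ in every $L^p$. The diagonal of $B$ is bounded away from zero. So the conditional mean of (\ref{block}), given the earlier columns, changes by $o(1)$, uniformly.

After the replacement, (\ref{block}) is the increase of $\log\det(KK^*)$ during $n$ steps of (\ref{model}). By (\ref{CW}) and (\ref{Phi}), its mean is $\E\log\Phi((B^*B)^{-1})+O(1)$ for every starting matrix, with an error bound depending only on $m$. Comparison with a stationary start shows that this mean is
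$$n\,\E\log\Big(1+\frac{X_\eta}{x^2+\eta^2}\Big)+O(1).$$

There are $O(L\sqrt N/n)$ blocks. For fixed $n$ and $L$, their deviations from their conditional means are martingale differences of bounded variance, with sum $O(N^{1/4})$ in $L^2$. Let $N$, then $n$, then $L$ tend to infinity. By (\ref{int}),
$$\frac{\log\Delta(z)}{2\sqrt N}\to\frac1{2\pi}\int_{-\infty}^\infty\E\log\Big(1+\frac{X_\eta}{x^2+\eta^2}\Big)dx=F(\eta)-\eta .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Almost surely $q(\theta)$ is a nonzero constant multiple of $\prod_{j=1}^{N-m}\sin(\theta-\vartheta_j)$, where the nonreal $\vartheta_j$ occur in conjugate pairs. Jensen's formula gives $\pi^{-1}\int_0^\pi\log|\sin(\theta+iy)|\,d\theta=|y|-\log2$. All zeros of $\det T$ are real, so (\ref{q}) yields, for $y>0$,
$$\sum_j(y-|\operatorname{Im}\vartheta_j|)_+=Ny+\frac1\pi\int_0^\pi\log\frac{|f(\theta+iy)|}{|f(\theta)|}\,d\theta .$$
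Take $y=\eta/\sqrt N$. By shift invariance and Proposition \ref{pot},
\begin{equation}\label{strip}
\eta\,\frac{R_{N,m}}N\le\frac1N\sum_j\big(\eta-\sqrt N|\operatorname{Im}\vartheta_j|\big)_+\to F(\eta)-\mu_m\quad\text{in }L^1 .
\end{equation}
We show that
\begin{equation}\label{slope}
\limsup_{\eta\downarrow0}\frac{F(\eta)-\mu_m}\eta\le c_m .
\end{equation}

By (\ref{tak}), $X_\eta$ stochastically dominates $\chi_1^2/2$. Hence
$$0\le F(\eta)-\E\sqrt{X_\eta}\le\E\min\big(\eta,\eta^2/\sqrt{X_\eta}\big)=o(\eta).$$
Let $\rho$ be the one-point density, of total mass $m$, of the unconditioned law (\ref{lag}) on $(0,\infty)^m$. It is bounded and continuous on $[0,\infty)$. The Laguerre form of Selberg's integral \cite[Chapter 4]{Fbook} reads
$$\int_{(0,\infty)^l}\prod_j\sigma_j^{n-l}e^{-\sigma_j^2/2}\prod_{i<j}|\sigma_i^2-\sigma_j^2|\,d\sigma=2^{nl/2-l}\prod_{j=1}^l\frac{\Gamma(1+\frac j2)\Gamma(\frac{n-l+j}2)}{\Gamma(\frac32)} .$$
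The number $\rho(0)$ is $m$ times the ratio of its values at $(l,n)=(m-1,m+1)$ and $(m,m)$. This gives $\rho(0)=\mu_m$.

Put $\ell=(1+2t)^{-1/2}$. Each factor in (\ref{lap}) is at most $\ell$. Telescoping the product and substituting $\sigma=2\eta u$, we obtain
$$\ell^m-\E e^{-tX_\eta}\le\frac{2\eta\,\ell^{m-1}}{\Pr(\min_j\sigma_j>2\eta)}\int_1^\infty\Big(\ell-\frac1{\sqrt{1+2t+t^2/u^2}}\Big)\rho(2\eta u)\,du ,$$
where the probability refers to the unconditioned law and tends to $1$. Without the factor $\rho$, the integral equals $(1-\ell)^2/2$. Now use
$$\sqrt X=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tX})\,t^{-3/2}dt,\qquad\E e^{-t\chi_j^2}=\ell^j .$$
By dominated convergence, the left side of (\ref{slope}) is at most
$$\frac{\mu_m}{2\sqrt\pi}\int_0^\infty\ell^{m-1}(1-\ell)^2\,t^{-3/2}dt=\mu_m(2\mu_m-\mu_{m-1}-\mu_{m+1})=c_m .$$

From (\ref{strip}) and (\ref{slope}) we get $\E(R_{N,m}/N-c_m)_+\to0$. Together with Proposition \ref{low}, this gives $\E|R_{N,m}/N-c_m|\to0$.
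\end{proof}

\section{Explicit values and decay of the limiting proportion}

Since $c_m=2\mu_m^2-2m+1$, the relation $\mu_m\mu_{m+1}=m$ and the expansion $\Gamma(x+\frac12)^2/\Gamma(x)^2=x-\frac14+\frac1{32x}+O(x^{-2})$ give the following.

\begin{corollary}
For $m\ge1$,
$$(c_m+2m-1)(c_{m+1}+2m+1)=4m^2,\qquad c_{m+2}=\frac{(m+1)^2c_m-1}{m^2}.$$
As $m\to\infty$, $c_m=1/(4m)+O(m^{-2})$.
\end{corollary}

The first values are
\begin{align*}
c_1&=\frac4\pi-1\approx0.2732,&c_2&=\pi-3\approx0.1416,\\
c_3&=\frac{16}\pi-5\approx0.0930,&c_4&=\frac{9\pi}4-7\approx0.0686,\\
c_5&=\frac{256}{9\pi}-9\approx0.0541,&c_6&=\frac{225\pi}{64}-11\approx0.0447.
\end{align*}
The last integral in Section \ref{upper} shows that $c_m>0$, and $c_m=1-2\operatorname{Var}\chi_m<1$. The law of the subtensor is absolutely continuous, so the rank criterion of \cite{tB,tBK} applies to it.

\begin{corollary}
For fixed $m\ge1$, with probability tending to one, the leading $(N-m)\times(N-m)\times2$ subtensor of $\cal T$ has rank $N-m+1$. In particular, deleting one prescribed row and column leaves the rank equal to $N$ with probability tending to one.
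\end{corollary}

\end{document}
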